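# Timing statistics and the volatility of crowded Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the volatility of the Minority Game depends on the times at which agents reconsider their strategies. The setting is a batch-like asynchronous game in continuous time, with independent Gamma-distributed waiting times of shape $k$. For *tabula rasa* starts, any strategy correlation $\rho<1$ and small $\alpha$, with the thermodynamic limit taken before the long-time limit, we prove that the volatility is of order $\alpha^{(1-k)/(1+k)}$ when $1/2<k<2$. Depending on the timing alone, it may thus diverge, stay bounded or vanish as $\alpha\to0$. For $2<k<3$, fluctuations of the full size $1/\alpha$ recur indefinitely. Finally, for Poisson timing we derive a sum rule and an entropy inequality that hold in every finite game. For fully anti-correlated strategies they place the long-time volatility below the random trading value at every $\alpha$, by an amount that does not vanish with the system size.

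## 1 Introduction

The Minority Game (MG) [1] describes $N$ traders who react to one of $P=\alpha N$ public signals and try to do the opposite of the majority. Each holds two fixed random strategies and plays the one with the better record. Replica and generating functional methods give the persistent order parameters of the ergodic phase and locate the transition at which it ends [2–5]. The volatility $\sigma^2$ is harder to obtain, because it depends on short-time fluctuations. Its best-known feature is the growth $\sigma^2\sim1/\alpha$ at small $\alpha$ after unbiased starts, where agents act in crowds [6,7].

Galla and Sherrington [8,9] showed that the volatility is sensitive to the timing of adaptation. In their simulations, spreading the updating times sufficiently removes the global oscillations, and random asynchronous updating lowers the volatility in the non-ergodic phase. With anti-correlated strategies they also saw values slightly below the random trading limit $\sigma^2=1$, and left open whether this is a real effect. Mixtures of fast and slow agents, and a different form of desynchronisation, were studied in [10,11]. Infrequent random switching is known to reduce fluctuations in games without strategy tables [12]. Non-exponential or periodic revision has also been considered in deterministic population games [13,14], where the issue is stability of equilibria. None of these works determines how the volatility of the disordered MG scales for a given law of waiting times.

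In this paper we answer that question for the continuous-time, pattern-averaged version of the asynchronous game. The waiting times have a Gamma law of shape $k$, so that $k<1$ means bursty, $k=1$ Poisson and $k>1$ more regular timing. For *tabula rasa* starts, with $N\to\infty$ before $t\to\infty$, Theorem 1 gives

$$\sigma^2\asymp\alpha^{(1-k)/(1+k)}\qquad(\alpha\to0,\ \ 1/2<k<2),$$

where $\asymp$ denotes equality up to constant factors. Every exponent between $-1/3$ and $1/3$ occurs. The law ends abruptly at $k=2$, since for $2<k<3$ the instantaneous volatility keeps returning to order $1/\alpha$. For Poisson timing we obtain results at all $\alpha$ and for all initial conditions (Theorems 2 and 3). They show that in this version of the game the dip below random trading is systematic.

The mechanism is as follows. The vector of total bids behaves as the velocity of a particle in a conical potential, so an oscillation of amplitude $x$ has frequency of order $1/x$. The waiting times produce a retarded friction, with damping rate of order $\omega^{1-k}$ at frequency $\omega$. Individual switches inject energy at a rate of order $\alpha$. Balance requires $x^{k+1}\asymp\alpha$, and $\sigma^2\asymp x^2/\alpha$. At $k=2$ the high-frequency damping changes sign.

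Section 3 derives this picture from the microscopic dynamics, and Section 4 turns it into a proof. Positivity of the friction is used as in the passivity theory of feedback systems [15]. Section 5 treats Poisson timing, using the path reversal familiar from fluctuation theorems [16].

## 2 Model definitions

Agent $i$ holds two strategies $R_{i,\pm}\in\{-1,1\}^P$. As in [3,9], the pairs $(R^\mu_{i,+},R^\mu_{i,-})$ are independent and unbiased, and their two entries agree with probability $\rho\in[0,1)$. The standard game has $\rho=1/2$. We put

$$X_i=\frac{R_{i,+}-R_{i,-}}{2N},\qquad \Omega=\sum_i\frac{R_{i,+}+R_{i,-}}{2N},$$

and write $X$ for the $N\times P$ matrix with rows $X_i$. Note that $|X_i|^2\le\alpha/N$. The rounding in $P=\alpha N$ is immaterial.

If agent $i$ currently uses strategy $s_i=\pm1$, the vector of total bids and the score differences obey

$$A=\Omega+\sum_i s_iX_i,\qquad \dot y=-A,\qquad q_i=q_i(0)+X_i\cdot y,\qquad y(0)=0. \tag{1}$$

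Our $A$ is that of [9] divided by $\sqrt N$. The initial choices $s(0)$ are fixed in advance. The preferred strategy is $u_i=\operatorname{sgn}q_i$, with $\operatorname{sgn}0=1$, and we write $\chi_i=\mathbf 1\{s_i\ne u_i\}$.

Each agent has a stationary renewal clock, independent of the other clocks and of the strategies. When it rings the agent *revises*, setting $s_i=u_i$. A revision that changes $s_i$ is a *switch*. The waiting times have mean one and density

$$f(t)=\frac{k^k}{(k-1)!}\,t^{k-1}e^{-kt},$$

where the factorial is defined by the Gamma function.

For $k=1$ this is the randomised updating of [9] with a very long mean interval between revisions. The sampling of signals is replaced by an average, just as in the definition of the batch game. We take (1) as our model throughout.

The instantaneous and mean volatilities are

$$\sigma^2(t)=\frac{|A(t)|^2}{\alpha},\qquad \sigma^2_{N,T}=\frac1T\int_0^T\mathbb E\,\sigma^2(t)\,dt,$$

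where $\mathbb E$ averages over clocks and strategies. Random trading gives the value one. We will also use

$$U=\Omega\cdot y+\sum_i|q_i|,\qquad G=\Omega+\sum_iu_iX_i,\qquad V=\tfrac12|A|^2+U .$$

These satisfy $\dot U=-G\cdot A$ for almost every $t$.

## 3 Effective Langevin equation for the total bid

In Sections 3 and 4 we take $q(0)=0$, $k\in(1/2,2)\cup(2,3)$ and $\alpha$ small. Positive constants $c,C$ depend only on $k$ and $\rho$. We abbreviate

$$\delta=\alpha^{1/(k+1)},\qquad\lambda=\log(1/\alpha).$$

### 3.1 The clocks

Let $\bar f(a)=\int_a^\infty f$, and let $h=f/\bar f$ be the hazard rate. It is monotone, tends to $k$ at infinity, and is of order $a^{k-1}$ near zero. The age $a_i(t)$, the time since the last revision, has density $\bar f$. Thus $h_i=h(a_i)$ has mean one, and it has finite variance because $k>1/2$. If $n_i$ counts revisions, then $\tilde n_i=n_i-\int h_i\,dt$ is a martingale.

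The renewal density $\nu=\sum_{n\ge1}f^{*n}$ has Laplace transform $1/((1+z/k)^k-1)$. Collapsing the inversion contour onto the cut gives $\nu=1+\beta$, with

$$\beta(t)=\frac{k\sin\pi k}{\pi}\int_0^\infty\frac{p^ke^{-k(1+p)t}\,dp}{p^{2k}-2p^k\cos\pi k+1}+2\cdot\mathbf 1_{k>2}\operatorname{Re}\big(z_0e^{k(z_0-1)t}\big)$$

and $z_0=e^{2\pi i/k}$.

Given age $a$, the time to the next revision has survival function $\bar f_a(r)=\bar f(a+r)/\bar f(a)\le Ce^{-cr}$ and density $f_a(r)=h(a+r)\bar f_a(r)$. The revision intensity at lag $r$ is $\nu_a=f_a+f_a*\nu$. Put

$$K_a=\nu_a-\nu=f_a+f_a*\beta-\bar f_a-\beta .$$

These formulas give the following facts, uniformly in $a$.

- In all cases, $|\beta(t)|+|K_a(t)|\le C(1+t^{k-1})e^{-ct}$ and $\int t|\beta'(t)|\,dt<\infty$.
- For $k\ge1$, both $h$ and $K_a$ are bounded and of bounded variation.
- For $k>2$, $h'$ is bounded and $|\beta'(t)|+|K_a'(t)|+\int_t^\infty|\beta''|\le Ce^{-ct}$.

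### 3.2 Retarded friction

Fix $t$. The process $t'\mapsto\nu_{a_i(t')}(t-t')$ is the conditional expectation of $h_i(t)$, and so is a martingale. At a revision it jumps by $-K_{a_i}(t-t')$ to the value $\nu(t-t')$. Since $s_i$ changes only at revisions, the product rule gives

$$h_is_i(t)=s_i(0)\nu_{a_i(0)}(t)+\int_{(0,t]}\nu(t-t')\,ds_i(t')-\int_0^ts_iK_{a_i}(t-t')\,d\tilde n_i(t').$$

Integrands against $d\tilde n_i$ are always evaluated just before the jump.

Extend $A$ and $y$ by zero to negative times, and define $\mathcal FA=\nu*dA=A+\beta*dA$. Inserting the last identity in $dA=\sum_iX_i(u_i-s_i)\,dn_i$ yields the exact equation

$$dA=\big(G-\mathcal FA+\zeta_t(y)\big)dt+dZ, \tag{2}$$

where $dZ=\sum_iX_i(u_i-s_i)\,d\tilde n_i$ and

$$\zeta_t(y)=\sum_i(h_i(t)-1)\operatorname{sgn}(X_i\cdot y)X_i-\eta(t),$$

$$\eta(t)=-\beta(t)\Omega+\sum_iX_is_i(0)K_{a_i(0)}(t)-\sum_iX_i\int_0^ts_iK_{a_i}(t-t')\,d\tilde n_i(t').$$

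The real part of the Fourier multiplier of $\mathcal F$ is

$$\Gamma(\omega)=\frac{\omega\,(1+\omega^2/k^2)^{-k/2}\sin\big(k\arctan(\omega/k)\big)}{|1-(1+i\omega/k)^{-k}|^2}.$$

Consequently, for some constant $\omega_0\ge1$,

$$\Gamma(\omega)\asymp(1+|\omega|)^{1-k}\quad(k<2),\qquad \Gamma(\omega)\le C\mathbf 1_{|\omega|\le\omega_0}-c(1+|\omega|)^{1-k}\quad(2<k<3). \tag{3}$$

Equation (2) gives an energy balance and a virial identity. Set $D=A+\beta*A$, $\Lambda=\frac12|y|^2-y\cdot D$ and $I=2\sum_i|X_i|^2h_i\chi_i$. Using $y\cdot G=U$, we find

$$dV=(I-A\cdot\mathcal FA+A\cdot\zeta)\,dt+\sum_i\big[(u_i-s_i)X_i\cdot A+2|X_i|^2\chi_i\big]d\tilde n_i, \tag{4}$$

$$d\Lambda=(A\cdot D-U-y\cdot\zeta)\,dt-y\cdot dZ. \tag{5}$$

### 3.3 Control of the disorder

Outside an event whose probability is exponentially small in $N$, the strategies satisfy

$$\|X\|\le C/\sqrt N,\quad|\Omega|\le2\sqrt\alpha,\quad|X_i|^2\ge c\alpha/N,\quad c_0|y|\le U(y)\le C|y|\ \text{ for all }y. \tag{6}$$

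The first three bounds are standard [17]. For the last, the Paley–Zygmund inequality gives $\mathbb P(N|X_i\cdot y|\ge c)\ge c$ for each unit vector $y$. Hence $\sum_i|X_i\cdot y|\ge c$ with probability $1-e^{-cN}$. For small $\alpha$, a net of size $C^P$ extends this to all unit vectors.

Since $\sigma^2(t)\le N$, the exceptional event does not affect our limits, and we restrict all expectations to (6). Then $|A|,|D|\le C$ and $|y(t)|\le Ct$. The martingales in (4) and (5) have variance at most $N^{-1}\mathbb E\max_ih_i$ times a polynomial in $t$. They therefore vanish as $N\to\infty$, and we call such terms *negligible*.

In the on-line and batch games $s=u$, so that (6) gives $|A|\ge U/|y|\ge c_0$ whenever $y\ne0$. This is the usual $1/\alpha$ law.

For $N$-dependent processes we write $Y\preceq Y'$ if there is a deterministic, locally integrable *transient* $\tau(t)$, tending to zero as $t\to\infty$, such that

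$$\lim_{N\to\infty}\mathbb E\big(Y(t)-Y'(t)-\tau(t)\big)_+=0\quad\text{for every }t>0 .$$

The processes that we integrate over time have means bounded, uniformly in $N$, by $Ct^{k-1}$ plus a polynomial. By dominated convergence, these relations may be integrated against fixed nonnegative integrable kernels with exponential tails. They may also be added. Constant bounds on nonnegative processes may be multiplied if one factor is bounded at each fixed time.

Two estimates will be used repeatedly.

**Martingale estimate.** Let $g_i$ be predictable, with $|g_i(t')|\le\bar g(t',a_i)$ for a deterministic function $\bar g$. Suppose $v=\int_0^t\mathbb E[h(a)\bar g(t',a)^2]\,dt'$ is finite. Then $Y=\sum_iX_i\int_0^tg_i\,d\tilde n_i$ satisfies

$$\mathbb E\big(|Y|-\sqrt{\alpha v}\big)_+\to0. \tag{7}$$

To prove this, use the Itô isometry to reduce to the case in which $\bar g$ and $h\bar g^2$ are bounded. Write

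$$|Y|^2=2\int Y\cdot dY+\sum_i|X_i|^2\int g_i^2\,dn_i .$$

The first term has variance $O(\|X\|^2)\to0$. The second is at most $(\alpha/N)\sum_i\int\bar g^2\,dn_i$, which tends to $\alpha v$ by the law of large numbers.

**Uniform estimate.** Let $e_i$ be i.i.d., centred and independent of the strategies, with $|e_i|\le b$ and $\mathbb Ee_i^2\le v$. Then

$$\mathbb E\Big(\sup_y\Big|\sum_ie_i\operatorname{sgn}(X_i\cdot y)X_i\Big|-C\sqrt{\alpha\lambda(v+\alpha b^2)}\Big)_+\to0. \tag{8}$$

For a unit vector $z$, the variable $NX_i\cdot z$ is sub-Gaussian. By convexity,

$$\mathbb E\exp\big(e_i^2(NX_i\cdot z)^2/4b^2\big)\le1+Cv/b^2 .$$

Markov's inequality and a net of size $5^P$ now give $N\|\operatorname{diag}(e)X\|^2\le C(v+\alpha b^2)$ with probability tending to one.

By symmetrisation [17], we may attach independent random signs to the $e_i$, at the cost of a factor two. By Sauer's lemma, there are at most $(e/\alpha)^P$ different vectors $\operatorname{sgn}(Xy)$. Hoeffding's inequality, with a union bound over these vectors and the net, bounds the symmetrised supremum by $C\sqrt{P\lambda}\,\|\operatorname{diag}(e)X\|$ with probability tending to one. The supremum never exceeds $Cb$, so (8) follows.

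**Lemma 1.**

1. $I\preceq C\alpha$. If $|A|\preceq c_0/4$, then also $c\alpha\preceq I$.
2. $|A(t)-A(t-r)|^2\preceq C(r^2+\alpha r)$. The same bound holds for the expectation, for every $N$ and $t\ge r$.
3. $\sup_y|\zeta_t(y)|\preceq C\sqrt{\alpha\lambda}$, with transient $C(1+t^{k-1})e^{-ct}$.
4. If $k\ge1$, then $\sup_y|\zeta_t(y)-\zeta_{t-r}(y)|\preceq C\sqrt{\alpha\lambda(r+\alpha)}$, with a common transient for $r\le C$.

*Proof.* (1) The upper bound is the law of large numbers. For the lower bound, observe that

$$(c_0-|A|)|y|\le U-A\cdot y=2\sum_i\chi_i|q_i|\le C|y|\Big(N^{-1}\sum_i\chi_i\Big)^{1/2}.$$

If $y\ne0$ and $|A|\le c_0/2$, at least $c_1N$ agents therefore have $\chi_i=1$. For $c_2$ small enough, with probability tending to one, fewer than $c_1N/2$ agents have $h_i<c_2$. Then $I\ge c\alpha$.

It remains to see that $\mathbb P(y(t)=0)\to0$. Given the order of the revisions and the decisions taken, $y(t)$ is affine in the revision times, and these have a joint density. The derivative of $y(t)$ with respect to the time of a switch is $\pm2X_i\ne0$. If nobody switches, then $y(t)=-tA(0)$, and $\mathbb P(A(0)=0)\le2^{-P}$.

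(2) The drift $\sum_ih_i(u_i-s_i)X_i$ has norm at most $C(N^{-1}\sum_ih_i^2)^{1/2}$. Apply (7), or the Itô isometry, to the increment of $Z$.

(3) The first two terms of $\eta$ are transients. The third is covered by (7), since $\|K_a\|_2\le C$. For $k\ge1$, apply (8) to $e_i=h_i-1$.

For $k<1$, apply (8) to the centred version of $h_i\mathbf 1_{a_i\ge\alpha}$, for which $\alpha b^2\le C\alpha^{2k-1}\le C$. With probability tending to one, at most $2P$ agents have $a_i<\alpha$, and their rows of $X$ form a matrix of norm at most $C\sqrt{\alpha/N}$. Their contribution is then at most $C\sqrt{\alpha/N}\,(\sum_ih_i^2)^{1/2}\preceq C\sqrt\alpha$. It is bounded in $L^2$, so the exceptional event does not matter. The remaining centring term is at most $C\,\mathbb E[h\mathbf 1_{a<\alpha}]\le C\sqrt\alpha$.

(4) Bounded variation gives $\|K_a-K_a(\cdot-r)\|_2^2\le Cr$. It also gives $\mathbb E(h_i(t)-h_i(t-r))^2\le Cr$, because a revision occurs in the interval with probability at most $r$. Apply (7) and (8). ∎

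For $k>1$, the bound on the force $\zeta$ is larger than the friction we wish to isolate. The next lemma shows that this force nevertheless does little work. Here $o(1)$ denotes a deterministic quantity that tends to zero with $\alpha$, uniformly in $x$.

**Lemma 2.** Suppose $V\preceq x^2$, where $\delta\le x\le C$. Up to a negligible martingale,

$$A\cdot\zeta\,dt=-dW+e\,dt,\qquad|W|\preceq o(1)\,x^2,\qquad|e|\preceq o(1)\,x^{k+1}.$$

*Proof.* By (6), $|A|\preceq Cx$ and $|y|\preceq Cx^2$.

For $k<1$, take $W=0$. Then $|e|\preceq Cx\sqrt{\alpha\lambda}$, and $\alpha x^{-2k}\le\delta^{1-k}$.

For $1\le k<2$, put $\bar\zeta_t=x^{-1}\int_0^x\zeta_{t-r}\,dr$, with $\zeta_t=0$ for $t<0$, and take $W=y\cdot\bar\zeta_t(y)$. This is a linear combination of the $|q_i|$ and the components of $y$. Differentiating it gives

$$e=A\cdot(\zeta_t-\bar\zeta_t)(y)+x^{-1}y\cdot(\zeta_t-\zeta_{t-x})(y).$$

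Lemma 1 yields $|W|\preceq Cx^2\sqrt{\alpha\lambda}$ and $|e|\preceq Cx^{3/2}\sqrt{\alpha\lambda}$. Moreover $\alpha x^{1-2k}\le\delta^{2-k}$.

For $2<k<3$, take $W=y\cdot\zeta_t(y)$, which obeys the same bound. Now

$$dW=-A\cdot\zeta\,dt+\sum_i|q_i|\,dh_i-y\cdot d\eta .$$

The drift of $h_i$ is $(h'-h^2)(a_i)$. It is bounded, and it is centred by stationarity, so (8) applies. The drift of $\eta$ is given by the formula for $\eta$ with $\beta',K_a'$ in place of $\beta,K_a$, so (7) applies. The martingale parts of $dW$ have integrands bounded by $C|X_i\cdot y|$ and are negligible. Hence $|e|\preceq Cx^2\sqrt{\alpha\lambda}$, and $\alpha x^{2-2k}\le\delta^{3-k}$. ∎

## 4 Volatility in the crowded regime

**Theorem 1.** *Let $0\le\rho<1$ and $q(0)=0$. For each $k$ in the ranges below there are $c,C,\alpha_0>0$, depending only on $k$ and $\rho$, such that the following holds for every fixed $0<\alpha\le\alpha_0$.*

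*(a) If $1/2<k<2$, then*

$$c\,\alpha^{\frac{1-k}{1+k}}\le\liminf_{T\to\infty}\liminf_{N\to\infty}\sigma^2_{N,T}\le\limsup_{T\to\infty}\limsup_{N\to\infty}\sigma^2_{N,T}\le C\alpha^{\frac{1-k}{1+k}} .$$

*Moreover, there is a time $t_0$ such that for every $T>t_0$,*

$$\lim_{N\to\infty}\mathbb P\Big(\sup_{t_0\le t\le T}\sigma^2(t)\le C\alpha^{\frac{1-k}{1+k}}\Big)=1 .$$

*(b) If $2<k<3$, then for every $t_0$,*

$$\lim_{T\to\infty}\liminf_{N\to\infty}\mathbb P\Big(\sup_{t_0\le t\le T}\sigma^2(t)\ge c/\alpha\Big)=1 .$$

A long-time average of (4) is not enough to prove this, because rare episodes of large amplitude might dominate it. We therefore apply (4) over about one damping time, at the largest amplitude that the system keeps reaching.

### 4.1 Local energy balance

**Lemma 3.** We have $V\preceq C$. If $|A|\preceq b\le1$, then $V\preceq Cb$.

*Proof.* By (5), (6) and Lemma 1(3), there is a constant $t_*$ such that

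$$\Lambda(t)-\Lambda(t')\le\int_{t'}^t\big(A\cdot D-\tfrac12c_0|y|\big)\,dt''\qquad(t_*\le t'\le t).$$

This holds up to an error that tends to zero in probability, uniformly on bounded intervals. Choose a constant $C_1\ge|y(t_*)|$ such that the integrand is negative when $|y|\ge C_1$. Let $t'$ be the last time up to $t$ at which $|y|\le C_1$. We obtain $\Lambda\preceq C$, and $|y|^2\le4\Lambda+4|D|^2$ gives the first claim.

It follows that $\Lambda\preceq C|y|$. The drift of $\Lambda$ is therefore $\preceq A\cdot D-c\Lambda$. If $|A|\preceq b$, then $|D|\preceq Cb$, and integration gives $\Lambda\preceq Cb^2$. Hence $|y|\preceq Cb$. ∎

Define the deterministic numbers

$$v_*=\inf\{v:V\preceq v\},\qquad x^2=\max(2v_*,\delta^2),\qquad\kappa=\epsilon^3x^{k-1},$$

where $\epsilon$ is small. Then $V\preceq x^2$ and $\delta\le x\le C$. The constants $c,C$ below do not depend on $\epsilon$, and $\alpha_0$ is chosen after $\epsilon$.

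For a time $t_1$, we use a one-sided window $\varphi(t)=e^{-\kappa|t-t_1|}$. It is supported on the past, $t\le t_1$, if $k<2$. It is supported on the future, $t\ge t_1$, if $k>2$. Let $\hat A_\varphi$ be the unitary Fourier transform of $\varphi A$, and put

$$Q=\int(1+|\omega|)^{1-k}|\hat A_\varphi|^2\,d\omega .$$

All windowed quantities are regarded as processes in $t_1$.

**Lemma 4.** For any fixed $\omega_1\ge\kappa$,

$$\kappa\int_{|\omega|\le\omega_1}|\hat A_\varphi|^2d\omega\preceq C\omega_1^2x^4. \tag{9}$$

With the upper sign for $k<2$ and the lower sign for $k>2$,

$$V(t_1)\preceq C\sqrt\epsilon\,(x^2+Q)+Cx^3\mathbf 1_{k>2}\pm\Big(\int\varphi^2I\,dt-\int\Gamma|\hat A_\varphi|^2d\omega\Big). \tag{10}$$

*Proof.* *Frequencies.* Since $A=-\dot y$, integration by parts gives

$$|\hat A_\varphi|\le|y(t_1)|+(|\omega|+\kappa)|\widehat{\varphi y}| .$$

Plancherel's identity and $|y|\preceq Cx^2$ prove (9).

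For $|\omega|\ge1/r$, the average of $|1-e^{i\omega r'}|^2$ over $r'\in[0,2r]$ is at least one. The high frequencies of $\varphi A$ are thus controlled by its increments. When $\kappa r\le1$, Lemma 1(2) gives

$$\kappa\int_{|\omega|\ge1/r}|\hat A_\varphi|^2d\omega\preceq C(r^2+\alpha r+\kappa rx^2). \tag{11}$$

The last term accounts for the increments of $\varphi$.

Take $\omega_1=\epsilon/x$ and $r=\epsilon x$. Since $\alpha\le x$, the right sides of (9) and (11) are at most $C\epsilon x^2$. At the remaining frequencies, $(1+|\omega|)^{1-k}\ge c\epsilon^2x^{k-1}=c\kappa/\epsilon$. Therefore

$$\kappa\int\varphi^2|A|^2dt\preceq C\epsilon(x^2+Q).$$

If $Y\ge0$ is bounded and $Y\preceq Cx$, the inequality $|A|Y\le\epsilon^{-1/2}|A|^2+\epsilon^{1/2}Y^2$ then gives

$$\kappa\int\varphi^2|A|Y\,dt\preceq C\sqrt\epsilon\,(x^2+Q). \tag{12}$$

*Potential energy.* Integrate (5) against $\kappa\varphi^2$. The term $A\cdot D$ is covered by (12). The term $y\cdot\zeta$ contributes at most $Cx^2\sqrt{\alpha\lambda}$. Since $|\Lambda|\preceq Cx^3$, the term $d\Lambda$ contributes at most $C\kappa x^3\le C\epsilon^3x^2$ after integration by parts. Hence

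$$\kappa\int\varphi^2V\,dt\preceq C\sqrt\epsilon\,(x^2+Q). \tag{13}$$

*Friction.* By Plancherel's identity, $\int\varphi A\cdot\mathcal F(\varphi A)\,dt=\int\Gamma|\hat A_\varphi|^2d\omega$. For the past window and $t\le t_1$,

$$\varphi\mathcal FA-\mathcal F(\varphi A)=\varphi(t)\int_0^\infty\beta'(r)(1-e^{-\kappa r})A(t-r)\,dr .$$

Because $\int r|\beta'|<\infty$, the effect of this commutator is covered by (12).

For the future window and $t\ge t_1$, the commutator is $\varphi(t)$ times

$$\int_0^{t-t_1}\beta'(r)(1-e^{\kappa r})A(t-r)\,dr+\int_{t-t_1}^\infty\beta'(r)A(t-r)\,dr .$$

In this case $\kappa\le C\epsilon^3$ and $\beta'$ decays exponentially, so the first integral is again covered by (12). The second equals

$$-\beta'(t-t_1)y(t_1)-\int_{t-t_1}^\infty\beta''(r)y(t-r)\,dr .$$

Its integral against $\varphi^2A$ is therefore $\preceq Cx^3$ in absolute value.

*Conclusion.* Up to a transient, $V(t_1)=2\kappa\int\varphi^2V\,dt\pm\int\varphi^2dV$. Insert (4), (13) and the friction estimate. By Lemma 2, the work of $\zeta$ contributes $o(1)\epsilon^{-3}x^2$, which is at most $\sqrt\epsilon\,x^2$ for small $\alpha$. This proves (10). ∎

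### 4.2 Upper bound for $1/2<k<2$

By (3), $\int\Gamma|\hat A_\varphi|^2\ge cQ$. Fix $\epsilon$ so small that this absorbs the term $C\sqrt\epsilon\,Q$ in (10), and that $C\sqrt\epsilon\le1/4$. Lemma 1(1) then gives

$$v_*\le\tfrac14x^2+C\alpha x^{1-k},$$

where $C$ now includes the fixed factor $\epsilon^{-3}$. Either $x=\delta$, or $v_*=x^2/2$ and $x^{k+1}\le C\alpha$. In both cases

$$V\preceq C\delta^2. \tag{14}$$

Since $\sigma^2(t)\le2V/\alpha$ and $\delta^2/\alpha=\alpha^{(1-k)/(1+k)}$, this bounds $\sigma^2_{N,T}$ as claimed. It also bounds $\sigma^2(t)$ in probability at every sufficiently late time.

Finally, $|A|^2$ is the sum of a negligible martingale and an integral whose integrand is bounded in $L^2$. It is thus asymptotically equicontinuous, and the bound holds uniformly on $[t_0,T]$.

### 4.3 Lower bound for $1/2<k<2$

Let $\mu$ be the measure with density $T^{-1}\mathbb E|\widehat{\mathbf 1_{[0,T]}A}(\omega)|^2$. Its total mass is $\alpha\sigma^2_{N,T}$. All the following estimates hold up to terms that vanish as $N\to\infty$ and then $T\to\infty$.

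Average (4) over $[0,T]$. By (14) and Lemma 1(1), the mean injection is at least $c\alpha$. By Lemma 2, the mean work of $\zeta$ is $o(1)\alpha$. Using (3), we obtain

$$\int(1+|\omega|)^{1-k}d\mu\ge c\alpha. \tag{15}$$

Let $\epsilon_1$ be small, and take $\alpha$ so small that $\delta\le\epsilon_1$. Integration by parts as in (9), with $|y|\preceq C\delta^2$, bounds the contribution of $|\omega|\le\epsilon_1/\delta$ to (15) by

$$C(\epsilon_1/\delta)^{3-k}\delta^4=C\epsilon_1^{3-k}\alpha .$$

The argument for (11), with the expectation bound of Lemma 1(2), gives $\mu(|\omega|\ge1/r)\le C(r^2+\alpha r+r/T)$ for every $N$ and $r\le1$. Summing over dyadic ranges bounds the contribution of $|\omega|\ge1/(\epsilon_1\delta)$ by

$$C(\epsilon_1\delta)^{k+1}+C\alpha(\epsilon_1\delta)^k\le C\epsilon_1^k\alpha .$$

For a small fixed $\epsilon_1$, at least half of the lower bound in (15) therefore comes from frequencies of order $1/\delta$. There the weight is at most $C\delta^{k-1}$. It follows that $\sigma^2_{N,T}\ge c\delta^{1-k}$, which completes part (a).

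### 4.4 Return of the crowds for $2<k<3$

Suppose that part (b) fails with the constant $c=b^2$. Then there are $t_0$, $p>0$ and sequences $N_j,T_j\to\infty$ along which the events $\{\sup_{[t_0,T_j]}|A|<b\}$ have probability at least $p$.

Condition on these events. This increases expectations of nonnegative variables by at most a factor $1/p$. The error estimates of Section 3 therefore persist, and the deductions made from them in Lemmas 1–4 are pathwise. We define $v_*$ and $x$ under the conditioned laws.

Now $|A|\preceq b$, so Lemma 3 gives $x^2\le\max(Cb,\delta^2)$. For $b\le c_0/4$ we also have $c\alpha\preceq I$. By (3), and (9) with $\omega_1=\omega_0$,

$$\int\Gamma|\hat A_\varphi|^2d\omega\preceq-cQ+Cx^4/\kappa .$$

For small $\epsilon$, equation (10) with the lower sign becomes

$$v_*+c\epsilon^{-3}\alpha x^{1-k}\le C\sqrt\epsilon\,x^2+Cx^3+C\epsilon^{-3}x^{5-k}.$$

Choose $\epsilon$ with $C\sqrt\epsilon\le1/8$ and $c\epsilon^{-3}\ge1$. Since $k<3$, we can then choose $b$ and $\alpha_0$ so that the right side is at most $x^2/4$.

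If $x^2=2v_*$, the first term on the left equals $x^2/2$. If $x=\delta$, the second is at least $x^2$. Both are contradictions, and Theorem 1 is proved. ∎

## 5 Poisson timing

For $k=1$ exact statements are available at finite $N$. In this section the strategies and the initial condition are fixed and arbitrary. We write $\langle Y\rangle$ for a generalised limit of $T^{-1}\int_0^T\mathbb EY\,dt$ as $T\to\infty$, where $\mathbb E$ now averages over the clocks only. The results hold for every choice of generalised limit, so the bounds on $\sigma^2=\langle|A|^2\rangle/\alpha$ apply to both its upper and lower limits.

Let $L$ be the generator of $(y,s)$. We use the following quantities:

- $m_i=\langle s_i\rangle$, and the switching rate $w_i=\langle\chi_i\rangle$;
- the fraction $\phi$ of frozen agents, meaning those with $|m_i|=1$;
- the fraction $\theta_i=N|X_i|^2/\alpha$ of signals on which the two strategies of agent $i$ differ;
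- the predictability $H=|A^*|^2/\alpha$, where $A^*$ is the point of least norm in $\mathcal Z=\Omega+X^{\mathsf T}[-1,1]^N$.

### 5.1 Sum rule and entropy inequality

**Theorem 2.** *For Poisson timing, all strategies and all initial conditions,*

$$\sigma^2=H+\frac2N\sum_i\theta_iw_i,\qquad\sum_{i:|m_i|<1}\Big(\frac{2w_i}{1-m_i^2}-1\Big)\le0 .$$

*In particular, $\sigma^2\le H+(1-\phi)\max_i\theta_i$.*

The usual approximation for the volatility [3,9] amounts to setting $2w_i=1-m_i^2$, which saturates the inequality.

For random strategies at fixed $\alpha$, we have $H\le|\Omega|^2/\alpha\to\rho$ and $\max_i\theta_i\to1-\rho$. Hence $\sigma^2\le1+o(1)$ as $N\to\infty$. Wherever $H=0$, the bound improves to $1-\rho+o(1)$.

**Lemma 5.** Let $\Phi_i(y,s)$ be bounded, measurable and independent of $s_i$. Then

$$\sum_i\big\langle\chi_i(1+\Phi_i)-(1-\chi_i)e^{\Phi_i}\big\rangle\le0. \tag{16}$$

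*Proof.* First consider a restricted game in which only the agents of a set $\mathcal I$ may switch. Let $E$ be the span of their vectors $X_i$. The component of $y$ orthogonal to $E$ is a prescribed function of time. The remaining state lies in $E\times\{\pm1\}^{\mathcal I}$, which we equip with Lebesgue times counting measure. Define

$$S_T=\sum_{\text{switches up to }T}\Phi_i+\int_0^T\sum_{i\in\mathcal I}\big[\chi_i-(1-\chi_i)e^{\Phi_i}\big]dt ,$$

where in the first sum $i$ is the agent who switches.

An admissible path has density $\exp(-\int\sum_{\mathcal I}\chi_i)$ with respect to its switching times. Multiplying by $e^{S_T}$ gives

$$\prod_{\text{switches}}e^{\Phi_i}\ \exp\Big(-\int_0^T\sum_{i\in\mathcal I}(1-\chi_i)e^{\Phi_i}dt\Big).$$

This is the density of the reversed path, under the process in which $y$ retraces its flow and an agent with $s_i=u_i$ switches at rate $e^{\Phi_i}$.

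For given switches, the map from initial to final state preserves the reference measure. The reversed process has total probability one. Thus the integral of $\mathbb Ee^{S_T}$ over a bounded set of initial states is at most the measure of the reachable states, which is $O(T^P)$.

For almost every initial state, $\sum_nn^{-P-2}e^{S_n}$ is therefore finite almost surely, and $\limsup S_n/n\le0$. The sum over switches differs from $\int\sum_{\mathcal I}\chi_i\Phi_i\,dt$ by a martingale that is almost surely $o(T)$. We conclude that, almost surely,

$$\limsup_{T\to\infty}\frac1T\int_0^T\sum_{i\in\mathcal I}\big[\chi_i(1+\Phi_i)-(1-\chi_i)e^{\Phi_i}\big]dt\le0. \tag{17}$$

Now consider the full game from its given start. Let $\mathcal I$ be the set of agents who switch infinitely often. There are integers $n<n'$ such that no other agent switches after time $n$, and every member of $\mathcal I$ switches in $(n,n')$. On each of the countably many events specifying $(\mathcal I,n,n')$, the game agrees after time $n$ with a restricted game.

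In that restricted game, condition on the state at time $n$ and on the sequence of agents who switch in $(n,n')$. The switching times have a density. The $E$-component of $y(n')$ is affine in them, with derivatives $\pm2X_i$ that span $E$. It therefore has a density too, and avoids the exceptional null set. Hence (17) holds.

For an agent outside $\mathcal I$, the compensator $\int_0^\infty\chi_i\,dt$ of its finite number of switches is almost surely finite. Its term has nonpositive long-time average. Fatou's lemma now gives (16). ∎

*Proof of Theorem 2.* Since $LA=G-A$,

$$LV=-|A|^2+2\sum_i|X_i|^2\chi_i,\qquad L\big(\tfrac12|y|^2-y\cdot A\big)=|A|^2-y\cdot G .$$

Both $U$ and $y\cdot G$ differ from $\max_{z\in\mathcal Z}z\cdot y$ by at most $2\|q(0)\|_1$. In particular, $-y\cdot G\le|A^*||y|+O(1)$. Put $r(t)^2=\mathbb E|y(t)|^2$. The second identity gives

$$\tfrac12r(T)^2\le O(T)+|A^*|\int_0^Tr\,dt,$$

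so $\limsup r(T)/T\le|A^*|$.

On the other hand, $-y(T)/T\in\mathcal Z$, and $|z-A^*|^2\le|z|^2-|A^*|^2$ on $\mathcal Z$. Thus $y(T)/T\to-A^*$ in $L^2$, and

$$\mathbb EV(T)/T\to-\min_{z\in\mathcal Z}z\cdot A^*=-|A^*|^2 .$$

The first identity now yields the sum rule.

Next, $Ls_i=2\chi_iu_i$ implies $\langle\chi_iu_i\rangle=0$. Each of the two states with $s_i\ne u_i$ therefore has weight $w_i/2$, and frozen agents have $w_i=0$.

In (16), take $\Phi_i$ constant and let it tend to $-\infty$ for frozen agents. For the others take $e^{\Phi_i}=(1-u_im_i)/(1+u_im_i)$. Then $\langle\chi_i\Phi_i\rangle=0$ and

$$\big\langle(1-\chi_i)e^{\Phi_i}\big\rangle=\sum_\pm\frac{1\pm m_i-w_i}{2}\,\frac{1\mp m_i}{1\pm m_i}=1-w_i\frac{1+m_i^2}{1-m_i^2}.$$

This gives the stated inequality. It implies $2\sum_iw_i\le(1-\phi)N$, and the last claim follows. ∎

### 5.2 The fully anti-correlated case

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Take Poisson timing, $\rho=0$ and any fixed $\alpha>0$. With probability tending to one over the strategies as $N\to\infty$, and for all initial conditions,*

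$$\frac{c\,\alpha^4}{(1+\alpha)^5}\le1-\sigma^2\le\frac C\alpha .$$

*Proof.* Here $\Omega=0$, $H=0$ and $\theta_i=1$. Let $J=(N/\alpha)XX^{\mathsf T}$, which has unit diagonal. A superscript $\circ$ will denote removal of the diagonal. After rescaling the scores, $\dot q=-Js$ and $\sigma^2=\langle s\cdot Js\rangle/N$. Put $\Delta=1-\sigma^2$. The sum rule says that $N\Delta=\sum_i\langle s_iu_i\rangle$.

*Step 1: decorrelation.* Let $\Psi_i$ be bounded and independent of $s_i$. In (16) take $\Phi_i=\log(1+z_i+z_i^2)$ with $z_i=-\epsilon u_i\Psi_i$. For all real $z$,

$$\log(1+z+z^2)\ge1-\frac1{1+z+z^2}\ge z-z^2 .$$

Since $2\chi_i-1=-s_iu_i$, we get $\epsilon\langle s\cdot\Psi\rangle\le N\Delta+\epsilon^2\langle|\Psi|^2\rangle$ for every real $\epsilon$. Hence

$$|\langle s\cdot\Psi\rangle|\le2\sqrt{N\Delta\,\langle|\Psi|^2\rangle}. \tag{18}$$

For $\Psi=J^\circ s$ the left side equals $N\Delta$. Thus $\Delta\le4\|J^\circ\|^2$.

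*Step 2: approximate integration by parts.* Let $a,g$ be fixed bounded Lipschitz functions, continuously differentiable away from zero, where we use right derivatives. Write $a_i=a(q_i)$ and $\mathcal Ta=a\operatorname{sgn}-a'$. Let $B$ be a symmetric matrix with zero diagonal.

The function $\sum_{ij}B_{ij}s_ia_ig_j$ is bounded, so its image under $L$ has average zero. Explicitly,

$$\sum_{ij}B_{ij}\langle(\mathcal Ta)_ig_j\rangle-\sum_{ij}B_{ij}J_{ij}\langle a_ig_j'\rangle=\langle s\cdot\Psi\rangle,$$

where

$$\Psi_l=a_l(Bg)_l+\sum_{i\ne l}J_{li}s_ia_i'(Bg)_i+a_l\big((B\operatorname{diag}(g')J)^\circ s\big)_l .$$

This does not depend on $s_l$, and $|\Psi|\le C\|B\|\|J\|\sqrt N$. By (18),

$$\Big|\sum_{ij}B_{ij}\big\langle(\mathcal Ta)_ig_j-J_{ij}a_ig'_j\big\rangle\Big|\le C\|B\|\|J\|N\sqrt\Delta. \tag{19}$$

*Step 3: two test functions.* For $n=1,2$ put

$$g^{(n)}(q)=\sin nq,\qquad a^{(n)}(q)=\frac{\sin n|q|+n\cos nq}{1+n^2},$$

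so that $\mathcal Ta^{(n)}=g^{(n)}$. Apply (19) with $B=J^\circ$ to the pairs $(a^{(1)},g^{(2)})$ and $(a^{(2)},g^{(1)})$, and subtract. The first terms cancel by symmetry, leaving

$$\Big|\sum_{i\ne j}J_{ij}^2\big\langle a_i^{(1)}g_j^{(2)\prime}-a_i^{(2)}g_j^{(1)\prime}\big\rangle\Big|\le C\|J^\circ\|\|J\|N\sqrt\Delta. \tag{20}$$

*Step 4: evaluation of the sum.* Let a bar denote the mean under the density $\frac12e^{-|q|}$. For any bounded Lipschitz function $\psi$, the function

$$a(q)=e^{|q|}\int_q^\infty(\psi(r)-\bar\psi)e^{-|r|}dr$$

is admissible in Step 2 and satisfies $\mathcal Ta=\psi-\bar\psi$.

Use (19) with $B_{ij}=J_{ij}^2$ for $i\ne j$. This matrix has norm at most $\|J^\circ\|^2\le\|J^\circ\|\|J\|$. We may thus replace each $a^{(n)}_i$ in (20) by its mean. Taking $g=1$, we may then do the same for each $g^{(n)\prime}_j$. The total error is at most

$$C\sum_{i\ne j}|J_{ij}|^3+C\|J^\circ\|\|J\|^2N\sqrt\Delta .$$

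The means are $\overline{a^{(n)}}=2n/(1+n^2)^2$ and $\overline{g^{(n)\prime}}=n/(1+n^2)$. The bracket in (20) becomes $\frac15-\frac2{25}=\frac3{25}$, and so

$$\frac3{25}\sum_{i\ne j}J_{ij}^2\le C\sum_{i\ne j}|J_{ij}|^3+C\|J^\circ\|\|J\|^2N\sqrt\Delta. \tag{21}$$

For random strategies, $N^{-1}\sum_{i\ne j}J_{ij}^2\to1/\alpha$ and $\max_{i\ne j}|J_{ij}|\to0$ in probability. Also, with probability tending to one [17],

$$\|J^\circ\|\le C\sqrt{1+\alpha}/\alpha,\qquad\|J\|\le C(1+\alpha)/\alpha .$$

The lower bound follows from (21). The upper bound follows from Step 1 when $\alpha\ge1$, and is trivial otherwise. ∎

## 6 Concluding remarks

We have shown that the small-$\alpha$ exponent of the volatility is a property of the timing of adaptation. With the strategies, payoffs, decision rule and mean revision rate held fixed, four behaviours occur after *tabula rasa* starts:

1. For bursty timing, $1/2<k<1$, the market becomes fully efficient as $\alpha\to0$.
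2. For Poisson timing, the volatility stays of order one.
3. For $1<k<2$, it diverges with an exponent that varies continuously up to $1/3$.
4. For $2<k<3$, its peaks are of order $1/\alpha$, as in the synchronous game.

The exponent of the peak volatility therefore jumps from $1/3$ to $1$ when the coefficient of variation of the waiting times falls through $1/\sqrt2$. None of these exponents depends on the strategy correlation $\rho<1$.

For Poisson timing and anti-correlated strategies, the standard approximation predicts $\sigma^2=1$ throughout $\alpha>1$. Theorem 3 shows that it is not exact at any such $\alpha$, and that its error is of order $1/\alpha$.

Several questions remain open. Theorem 1 gives orders of magnitude and not prefactors. Part (b) establishes recurrent peaks, but not a time average of order $1/\alpha$. The cases $k\le1/2$, $k=2$ and $k\ge3$ are not covered. Finally, all our results concern the pattern-averaged dynamics (1). With a finite number of rounds between revisions, as in the simulations of [9], the random order of the signals adds a further noise term that we have not analysed.
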